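# The Step Size as a Hidden Threshold: Exact Learning Rates for Online Quantile Regression with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online quantile regression with varying thresholds is governed by three sequences: step sizes, regularization parameters and thresholds. We determine how fast it can learn when all three are chosen in the best way, for infinitely smooth kernels such as the Gaussian. If the quantile function lies in the reproducing kernel Hilbert space and the conditional densities are Lipschitz, the best rate is $T^{-1/3+o(1)}$, although $T^{-1/2+o(1)}$ is statistically possible. A running average attains this rate under non-identical sampling, however slow the polynomial convergence of the marginals. Conversely, for one fixed distribution, no polynomially decaying rule for the three parameters does better, even if the rule adapts to past data and the output is the best convex combination of the iterates. The cause is that the fluctuations of the iterates act as a second threshold, which cannot be switched off. We also find the exact rates for rougher densities and weaker approximation conditions.

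**Keywords:** online learning, quantile regression, $\epsilon$-insensitive pinball loss, sampling with non-identical distributions, step-size bias, lower bounds

**2010 MR Subject Classification:** 62G08; 62L20

## 1 Introduction

Conditional quantiles can be estimated by minimizing the pinball loss [1], and kernel versions of this method are well understood in the batch setting [2]. Hu, Xiang and Zhou [3] studied an online version that ignores residuals smaller than a decreasing threshold $\epsilon_t$. Jiang [4] considered their algorithm under the sampling model of [5, 6], where the marginal distributions converge at a rate $t^{-b}$ in the dual of a Hölder space, and tested it with a Gaussian kernel.

Say that a method has *exponent* $\theta$ if its distance to the quantile function after $T$ samples is at most $T^{-\theta+o(1)}$. Suppose that the approximation error is $O(\lambda^\gamma)$ and that the conditional densities are bounded above, and bounded below near the quantile. The exponent in [4, Theorem 2.8] is then at most $\min\{\gamma/(5+5\gamma),\,b/4\}$. For i.i.d. samples, the theory of general convex losses [7, 8] gives $\gamma/(2+2\gamma)$, which is $1/4$ when $\gamma=1$.

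A smooth kernel ought to allow much more. For $\gamma=1$, batch kernel quantile regression has exponent $1/2$ [2], and so does averaged online least squares regression [9]. Online methods for non-quadratic losses also reach optimal rates in linear models [10], and in nonparametric models when the recursion is modified by truncation or projection [11, 12]. We therefore ask: *what is the best exponent that any choice of step sizes, regularization parameters and thresholds can give to the algorithm of [3, 4]?*

For Lipschitz conditional densities the answer is $\gamma/(2+\gamma)$, for every $b>0$. For densities that are only bounded it is $\gamma/(2+2\gamma)$, so that the smoothness of the kernel brings no gain at all.

The mechanism is as follows, for the median and $\gamma=1$. A threshold $\epsilon$ blurs the residual, and under skewed noise this causes a bias of order $\epsilon^2$. A step size $\eta$ makes the iterate fluctuate by about $\sqrt\eta$, which blurs the residual in the same way. So the algorithm behaves as if its squared threshold were $\epsilon^2+\eta$. Bias acquired in a slowly learned direction is also slowly forgotten, so reducing the steps at the end does not remove it. Balancing the bias $\eta$ against the optimization error $(\eta T)^{-1/2}$ gives $T^{-1/3}$.

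It is known that constant steps bias stochastic gradient descent for non-quadratic losses; see Bach and Moulines [13] and the expansion of Dieuleveut, Durmus and Bach [14]. For a smooth, strongly convex problem of fixed dimension, decreasing steps and averaging make this bias negligible [15]. We show that for a smooth kernel of infinite rank no decaying schedule does so. We know of no earlier lower bound of this kind. Our upper bound builds on the linearization of Polyak and Juditsky [15]. The lower bound uses a discrete Itô–Tanaka argument for a norm defined by an observability Gramian, a standard object of linear control.

Section 2 describes the setting and states the two theorems. Section 3 proves them. Section 4 specializes them to the Gaussian kernel.

## 2 Background and Main Results

Let $\mathcal X=[0,1]^d$, let $\rho_{\mathcal X}$ be Lebesgue measure, and write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms. Let $K$ be the restriction to $\mathcal X$ of a $C^\infty$ Mercer kernel on a neighbourhood of $\mathcal X$. We assume that $0<K(x,x)\le1$ on $\mathcal X$ and that the reproducing kernel Hilbert space $\mathcal H_K$ is infinite dimensional. Put $K_x=K(x,\cdot)$.

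The integral operator $Lu=\int u(x)K_x\,dx$ has positive eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\cdots\to0$, with $L^2$-orthonormal eigenfunctions $\varphi_i$. The functions $\sqrt{\sigma_i}\varphi_i$ form an orthonormal basis of $\mathcal H_K$.

### 2.1 The Online Algorithm

Fix $0<\tau<1$. Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and conditional distributions $\rho_x$. Let $f_\tau(x)$ be the $\tau$-quantile of $\rho_x$. The $\epsilon$-insensitive pinball loss is
$$\psi^\epsilon_\tau(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+ .$$

**Definition 2.1** Given samples $(x_t,y_t)$, the algorithm starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_t\{\zeta_tK_{x_t}+\lambda_tf_t\},\qquad \zeta_t=(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t).\tag{2.1}$$

In [3, 4] the three parameters are constant multiples of negative powers of $t$. Our lower bound allows much more. Let $\mathcal F_t$ be generated by the first $t$ samples and any independent randomization. Fix $0<\beta\le\infty$, with the convention $t^{-\infty}=0$.

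**Definition 2.2** Let $0<a\le1\le B$. A rule for choosing the parameters is *$(a,B)$-admissible* if $\eta_t,\lambda_t,\epsilon_t$ are $\mathcal F_{t-1}$-measurable and
$$0\le\eta_t,\lambda_t,\epsilon_t\le Bt^{-a},\qquad \epsilon_t\ge t^{-\beta}/B .$$

The rule need not be monotone, and it may depend on the horizon $T$ and on $\rho$. The last inequality expresses a demand for sparsity. It is void when $\beta=\infty$.

### 2.2 Non-Identical Sampling

As in [4–6], the samples are independent, $x_t$ has distribution $\rho^{(t)}_{\mathcal X}$, and $y_t$ given $x_t$ has distribution $\rho_{x_t}$. We assume that, for some $0<s\le1$ and $b,C_0>0$,
$$\|\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}\|_{(C^s(\mathcal X))^*}\le C_0t^{-b}.\tag{2.2}$$
This includes i.i.d. sampling from $\rho$.

### 2.3 Learning Rates

Let $\mathcal E(f)=\int\psi^0_\tau(f(x)-y)\,d\rho$, where $\int|y|\,d\rho<\infty$, and let
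$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)-\mathcal E(f_\tau)+\frac\lambda2\|f\|_K^2\Big\},\qquad \chi_x(u)=\rho_x(y\le f_\tau(x)+u)-\tau .$$

**Definition 2.3** Let $0<\gamma\le1$, $1\le q\le2$ and $M\ge2/\min\{\tau,1-\tau\}$. The class $\mathcal P$ consists of the distributions with the following properties.

- (C1) $f_\tau$ is continuous and $\mathcal D(\lambda)\le M\lambda^\gamma$ for all $\lambda>0$.
- (C2) Every $\rho_x$ has a density that is at most $M$, and is at least $1/M$ within distance $1/M$ of $f_\tau(x)$.
- (C3) There is a function $w\ge1/M$ with $\|w\|_{C^s}\le M$ such that $|\chi_x(u)-w(x)u|\le M|u|^q$ for all $x,u$.

Conditions (C1) and (C2) correspond to the approximation and noise conditions of [4], with bounded densities and a quantile of $\infty$-average type 2. For $q=1$, (C3) follows from (C2) with $w\equiv1$. The case $q=2$ covers Lipschitz densities. Put
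$$\theta=\min\Big\{\frac{\gamma q}{2(\gamma+q)},\ q\beta\Big\}.\tag{2.3}$$

**Theorem 2.4** Let $\rho\in\mathcal P$ and assume (2.2) with any $b>0$. Take $\eta_t=\eta_1t^{-\alpha}$ with $\eta_1>0$ and $\alpha=\gamma/(\gamma+q)$. Take $\epsilon_t=\epsilon_1t^{-\beta}$, and $\lambda_t=\lambda_1t^{-p}$ with $p\ge2$. Then for every $\delta>0$ the average $\bar f_T=\sum_{t\le T}\eta_tf_t\big/\sum_{t\le T}\eta_t$ satisfies
$$\mathbb E\|\bar f_T-f_\tau\|_\infty\le C_\delta T^{\delta}\big(T^{-\theta}+|2\tau-1|\,T^{-\beta}\big),$$
where $C_\delta$ is independent of $T$ and of $\rho\in\mathcal P$.

For the converse, let
$$\Delta_T=\min\big\{\|f-f_\tau\|_1:\ f\in\operatorname{conv}\{f_1,\dots,f_{T+1}\}\big\}.$$
This bounds from below the error of the last iterate, of every weighted average, and of any iterate selected by validation.

**Theorem 2.5** Let the samples be i.i.d.

(i) There are a distribution $\rho\in\mathcal P$ with $|y|\le2$ and a sequence $T_k\to\infty$ such that, for all $a,B$ and $\delta>0$,
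$$\inf_{(a,B)\text{-admissible rules}}\ \mathbb P\big(\Delta_{T_k}\ge T_k^{-\theta-\delta}\big)\longrightarrow1 .$$

(ii) Suppose that $\log\sigma_{i+1}/\log\sigma_i\to1$. Then, given $a,B,\delta$, the same conclusion holds along all $T\to\infty$, with a distribution $\rho\in\mathcal P$ depending on $T$.

Thus $\theta$ is the exact exponent, in every norm between $L^1$ and $L^\infty$. For the median this holds for all $\beta$. For other $\tau$ it holds when $\beta\ge\gamma q/(2\gamma+2q)$, and in particular when the thresholds may be chosen freely.

Theorem 2.4 concerns an average, and we do not claim its rate for the last iterate. Theorem 2.5 does not cover non-decaying parameters, parameters that depend on the current input $x_t$, or signed combinations of iterates.

## 3 Error Analysis and Technical Estimates

Write $g_t=f_t-f_\tau$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_{t-1})$. Constants $c,C>0$ do not depend on $T$, on the admissible rule or on $\rho$. We write $U\preceq V$ if $U\le T^{o(1)}V$, where the factor is deterministic and has the same uniformity. Throughout, $T$ is large.

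We have $|\zeta_t|\le1$, and $\eta_t\lambda_t\le1/2$ for all $t$ beyond a constant. Hence $\|f_t\|_K\le Ct$. The conditional mean of $\zeta_t$, given $\mathcal F_{t-1}$ and $x_t=x$, is
$$\bar\zeta_t(x)=(1-\tau)\chi_x(g_t(x)-\epsilon_t)+\tau\chi_x(g_t(x)+\epsilon_t).\tag{3.1}$$
By (C3) it splits into a least squares term $wg_t$, a shift $(2\tau-1)w\epsilon_t$, and a nonlinear remainder. The two theorems come from estimating this remainder from above and from below.

Put $\ell(u)=\min\{u^2,|u|\}$ and $J_t=\int\ell(g_t)\,d\rho_{\mathcal X}^{(t)}$. Since $|u|\le\ell(u)+\sqrt{\ell(u)}$, every function $g$ satisfies
$$\|g\|_1\le\textstyle\int\ell(g)\,dx+\big(\int\ell(g)\,dx\big)^{1/2}.\tag{3.2}$$

The smoothness of the kernel enters through the following lemma.

**Lemma 3.1**

(a) For $u\in\mathcal H_K$, $\|u\|_{C^1}\preceq\|u\|_1+T^{-2}\|u\|_K$.

(b) The set $I=\{i:\sigma_i\ge T^{-4}\}$ satisfies $|I|\preceq1$ and $\max_{i\in I}\|\varphi_i\|_\infty\preceq1$.

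(c) Let $\rho\in\mathcal P$, $0<\lambda\le1$ and $0<\nu<\gamma$. The minimizer $f_\lambda$ in $\mathcal D(\lambda)$ satisfies $\|f_\lambda\|_K^2\le2M\lambda^{\gamma-1}$ and $\|f_\lambda-f_\tau\|_\infty\le C_\nu\lambda^{(\gamma-\nu)/2}$.

**Proof** The space $\mathcal H_K$ embeds continuously in every $C^k(\mathcal X)$ [16, Corollary 4.36]. The Gagliardo–Nirenberg inequality [17] therefore gives, for each $0<\nu<1$,
$$\|u\|_{C^1}\le C_\nu\|u\|_1^{1-\nu}\|u\|_K^\nu\le C_\nu T^{2\nu}(\|u\|_1+T^{-2}\|u\|_K).\tag{3.3}$$
This proves (a).

On the span of $\{\varphi_i\}_{i\in I}$ it follows that $\|u\|_\infty\preceq\|u\|_2$. Taking $u=\sum_{i\in I}\varphi_i(x)\varphi_i$ gives $\sum_{i\in I}\varphi_i(x)^2\preceq1$. This bound and its integral prove (b).

The first bound in (c) follows from (C1). By (C2),
$$\mathcal E(f)-\mathcal E(f_\tau)=\int\!\!\int_0^{f(x)-f_\tau(x)}\chi_x(u)\,du\,dx\ge c\int\ell(f-f_\tau)\,dx .$$
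So (3.2) gives $\|f_\lambda-f_\tau\|_1\le C\lambda^{\gamma/2}$, and (3.3) gives $\|f_\lambda-f_{\lambda/2}\|_\infty\le C_\nu\lambda^{(\gamma-\nu)/2}$. Sum this over $\lambda,\lambda/2,\lambda/4,\dots$. The uniform limit equals $f_\tau$ almost everywhere, and hence everywhere by continuity. ∎

### 3.1 Effect of the Non-Identical Marginals

In this subsection $\eta_t=\eta_1t^{-\alpha}$ and $S=\sum_{t\le T}\eta_t$. Define operators on $\mathcal H_K$ by
$$P_tu=\int w(x)u(x)K_x\,d\rho^{(t)}_{\mathcal X},\qquad Pu=\int w(x)u(x)K_x\,dx,\qquad A=P+T^{-1}\mathrm{Id},$$
and put $|u|_A=\|A^{1/2}u\|_K$. Lemma 3.1(a) and duality give
$$\|u\|_{C^1}\preceq|u|_A,\qquad \sup_x\|A^{-1/2}K_x\|_K\preceq1.\tag{3.4}$$
Let $\Phi_{t,j}=(\mathrm{Id}-\eta_{t-1}P_{t-1})\cdots(\mathrm{Id}-\eta_jP_j)$, with $\Phi_{j,j}=\mathrm{Id}$, and let $V_j=\sum_{t=j}^T\eta_t\Phi_{t,j}$. These operators are deterministic.

**Lemma 3.2** Fix $\delta>0$. For $T^\delta\le j\le T$ and $u\in\mathcal H_K$,
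$$|V_ju|_A\le C\min\big\{\sqrt S\,\|u\|_K,\ (\log T)\|A^{-1/2}u\|_K\big\}.$$

**Proof** By (2.2), (C3) and (3.4),
$$|\langle(P_t-P)u,v\rangle_K|\le C_0t^{-b}\|wuv\|_{C^s}\preceq t^{-b}|u|_A|v|_A .$$
Hence $\|A^{-1/2}(P_t-P)A^{-1/2}\|=o(1/\log T)$, uniformly for $t\ge T^\delta$.

Define $\Psi_{t,j}$ like $\Phi_{t,j}$, with every $P_i$ replaced by $P$. Since $\eta_i\|P\|\le1$ for $i\ge T^\delta$, the spectral theorem gives $\|A^{k}\Psi_{t,j}\|\le C(1+\sum_{i=j}^{t-1}\eta_i)^{-k}$ for $k=\frac12,1$. Therefore
$$\sum_{t=j}^T\eta_t\|A^{1/2}\Psi_{t,j}\|\le C\sqrt S,\qquad \sum_{t=j}^T\eta_t\|A\Psi_{t,j}\|\le C\log T.\tag{3.5}$$
Now use the identity
$$\Phi_{t,j}=\Psi_{t,j}-\sum_{i=j}^{t-1}\eta_i\Psi_{t,i+1}(P_i-P)\Phi_{i,j}.$$
Apply it to $u$, take norms, multiply by $\eta_t$ and sum over $t$. The second bound in (3.5) gives
$$\sum_t\eta_t|\Phi_{t,j}u|_A\le\sum_t\eta_t|\Psi_{t,j}u|_A+o(1)\sum_i\eta_i|\Phi_{i,j}u|_A .$$
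Absorb the last term on the left and apply (3.5) again. ∎

### 3.2 One-Step Estimates

The first estimate is the usual descent inequality.

**Lemma 3.3** Assume (C2), let $f^\circ\in\mathcal H_K$, and let $\eta_t\lambda_t\le1/2$. Then
$$\mathbb E_t\|f_{t+1}-f^\circ\|_K^2\le\|f_t-f^\circ\|_K^2-c\eta_tJ_t+C\eta_t\big(\eta_t+\epsilon_t^2+\|f^\circ-f_\tau\|_\infty^2+\lambda_t\|f^\circ\|_K^2\big).$$

**Proof** Let $u=f_t-f^\circ$. Then $f_{t+1}-f^\circ$ is a convex combination of $u-\frac{\eta_t}{1-\eta_t\lambda_t}\zeta_tK_{x_t}$ and $-f^\circ$, the latter having weight $\eta_t\lambda_t$. Hence
$$\|f_{t+1}-f^\circ\|_K^2\le\|u\|_K^2-2\eta_t\zeta_tu(x_t)+2\eta_t^2+\eta_t\lambda_t\|f^\circ\|_K^2 .$$
Put $\epsilon'=\epsilon_t+\|f^\circ-f_\tau\|_\infty$. Where $|g_t|\ge2\epsilon'$, the numbers $u$ and $g_t\pm\epsilon_t$ have the sign of $g_t$ and modulus at least $|g_t|/2$. There (3.1) and (C2) give $u\bar\zeta_t\ge c\,\ell(g_t)$. Elsewhere $|u\bar\zeta_t|\le9M\epsilon'^2$ and $\ell(g_t)\le4\epsilon'^2$. Integrating against $\rho_{\mathcal X}^{(t)}$ proves the claim. ∎

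The second controls the noise in one coordinate when the parameters depend on the past.

**Lemma 3.4** Let $k_t,k_t'$ be $\mathcal F_{t-1}$-measurable, with $0\le k'_t\le k_t\le1$ and $k_t'\le\bar k$ for a constant $\bar k>0$. Let $n_t$ be martingale differences with $|n_t|\le\bar n$. If $Z_1=0$ and $Z_{t+1}=(1-k_t)Z_t-k_t'n_t$, then
$$\max_{t\le T+1}|Z_t|\le4\bar n\sqrt{\bar k}\,\log T$$
with probability at least $1-CT^{-2}$.

**Proof** Let $z=\pm1/(\bar n\sqrt{\bar k})$. By Hoeffding's lemma and convexity,
$$\mathbb E_te^{zZ_{t+1}}\le e^{(1-k_t)zZ_t+k_t/2}\le(1-k_t)e^{zZ_t}+k_te^{1/2}\le e^{zZ_t}+2 .$$
So $\mathbb Ee^{zZ_t}\le2t$. Apply Markov's inequality and a union bound. ∎

The third estimate is the source of the hidden threshold. For $x\in\mathcal X$ and $u,v\in C(\mathcal X)$, define a semi-inner product by
$$[u,v]_x=\int_0^\infty e^{-2z}\,(e^{-zL}u)(x)\,(e^{-zL}v)(x)\,dz,\qquad [u]_x=[u,u]_x^{1/2}.$$
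Given $T^{-1}\le h\le1$ and a probability measure $\pi$ on $\mathcal X$, put
$$N_x(u)=(h^2+[u]_x^2)^{1/2},\qquad \mathcal N(u)=\int N_x(u)\,d\pi(x).$$

**Lemma 3.5** We have $|\mathcal N(u)-\mathcal N(v)|\le2\|u-v\|_\infty$. Suppose that (C2) holds, $\rho^{(t)}_{\mathcal X}=\rho_{\mathcal X}$, $g_t$ is continuous, $\|g_t\|_\infty\le1$ and $\epsilon_t\le1/(4M)$. Then
$$\mathbb E_t\,\mathcal N(g_t-\eta_t\zeta_tK_{x_t})-\mathcal N(g_t)\ge\eta_t\Big(ch\,\mathbf 1_{\{\eta_t\ge h^2\}}-T^{o(1)}\!\int|g_t|\,d\pi-2\|\bar\zeta_t-g_t\|_1\Big).$$

**Proof** Fix $x$ and let $G(z)=(e^{-zL}u)(x)$. Since $\|Lv\|_\infty\le\|v\|_1\le\|v\|_2$ and $0\le L\le\mathrm{Id}$ on $L^2$, we have $|G^{(k)}|\le\|u\|_2$ for all $k\ge1$. This has four consequences.

1. Since $|G(z)|\le(1+z)\|u\|_\infty$, we have $[u]_x\le2\|u\|_\infty$. This proves the Lipschitz bound.
2. Integration by parts gives $[u,Lu]_x=-\int_0^\infty e^{-2z}GG'\,dz=\frac12u(x)^2-[u]_x^2$.
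3. If $\|u\|_\infty\le1$, the Gagliardo–Nirenberg inequality for $G$ on $[0,1]$ gives $|u(x)|\le C_\nu[u]_x^{1-\nu}$ for every $0<\nu<1$. Since $N_x(u)\ge T^{-1}$, it follows that $|u(x)|\preceq N_x(u)$.
4. We have $\int[K_{x'}]_x^2\,dx'\ge c$, uniformly in $x$. Indeed $K(x',x)\ge c$ for $x'$ within a fixed distance of $x$, and for $u=K_{x'}$ we have $|G'|\le1$.

Write $g=g_t$ and $v=-\zeta_tK_{x_t}$, so that $[v]_x\le2$ and $\mathbb E_tv=-L\bar\zeta_t$. The function
$$R(\eta)=N_x(g+\eta v)-N_x(g)-\eta\,[g,v]_x/N_x(g)$$
is convex, with $R(0)=R'(0)=0$. By facts 1 and 2,
$$\mathbb E_tN_x(g+\eta_tv)-N_x(g)\ge\eta_t\frac{[g]_x^2}{N_x(g)}+\mathbb E_tR(\eta_t)-\eta_t\frac{g(x)^2}{2N_x(g)}-2\eta_t\|\bar\zeta_t-g\|_1 .\tag{3.6}$$
By fact 3, $g(x)^2/N_x(g)\preceq|g(x)|$. The first two terms on the right of (3.6) are nonnegative. It remains to show that their sum is at least $c\eta_th$ when $\eta_t\ge h^2$.

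If $[g]_x\ge h$, the first term is at least $\eta_th/\sqrt2$.

If $[g]_x<h$, then $N_x(g+\eta v)\le4h$ for $0\le\eta\le h^2$. On this interval the Cauchy–Schwarz inequality gives
$$R''(\eta)\ge\frac{h^2[v]_x^2}{N_x(g+\eta v)^3}\ge\frac{[v]_x^2}{64h}.$$
By convexity, $R(\eta_t)\ge\eta_th^{-2}R(h^2)\ge\eta_th[v]_x^2/128$. Given $x_t$, the probability that $\zeta_t=0$ is at most $2M\epsilon_t\le1/2$, and otherwise $|\zeta_t|\ge\min\{\tau,1-\tau\}$. So fact 4 gives $\mathbb E_t[v]_x^2\ge c$.

Integrating (3.6) against $\pi$ completes the proof. ∎

### 3.3 Bounding the Error from Below

We now make the skewness of the noise follow the sign of a slowly learned eigenfunction. The initial error, the regularization, the threshold and the fluctuations then all displace the iterate in the same direction.

**Proposition 3.6** Fix $a,B$, numbers $0<\delta\le a\theta/16$ and $0<r\le1$, and a finite linear combination $f^\circ$ of the $\varphi_i$. Suppose that $L$ has an eigenpair $(\sigma,\varphi)$ with $\|\varphi\|_2=1$ and
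$$T^{-2\theta/\gamma-2\delta}\le\sigma\le T^{-2\theta/\gamma-\delta}.\tag{3.7}$$
Choose the sign of $\varphi$ so that $(2\tau-1)\int\varphi\,dx\ge0$, and put
$$m=T^{-\theta-2\delta},\qquad \omega=T^{-\delta}\operatorname{sign}(\varphi)\,(|\varphi|-\tfrac12)_+ .$$
Let the samples be i.i.d. from a distribution satisfying (C2) and
$$f_\tau=f^\circ+m\varphi,\qquad \chi_x(u)=u+\omega(x)|u|^q\quad(|u|\le r).\tag{3.8}$$
Then $\Delta_T\ge T^{-\theta-4\delta}$ with probability $1-o(1)$, uniformly over these distributions and all $(a,B)$-admissible rules.

**Proof** Constants may now also depend on $\delta,r,f^\circ$. Brackets $\langle\cdot,\cdot\rangle$ denote the $L^2$ inner product.

Since $\sigma\ge T^{-2}$, Lemma 3.1(b) gives $\|\varphi\|_\infty\preceq1$, and we have $\|g_t\|_K\le CT$ for $t\le T+1$. From $\varphi^2\le\frac12+2(|\varphi|-\frac12)_+^2$ we get $\int(|\varphi|-\frac12)_+\,dx\ge1/(4\|\varphi\|_\infty)$. Thus
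$$\|\omega\|_\infty\preceq T^{-\delta}\preceq\|\omega\|_1,\qquad \omega\varphi\ge|\omega|/2 .\tag{3.9}$$
For large $T$, $\varphi$ is orthogonal to $f^\circ$. It suffices to prove that, with probability $1-o(1)$,
$$\langle g_t,\varphi\rangle\le-cm\quad\text{for all }t\le T+1.\tag{3.10}$$
Indeed, (3.10) passes to convex combinations and gives $\Delta_T\ge cm/\|\varphi\|_\infty$.

Let $t_0=\lceil T^{\theta/4}\rceil$. For $t\ge t_0$, all three parameters are at most $\vartheta:=BT^{-4\delta}$.

*Step 1: the initial phase.* Let $t_1$ be the first $t\in[t_0,T]$ with $J_t\le T^{-\delta}$, or $T+1$ if there is none. For $t_0\le t<t_1$, Lemma 3.3 gives
$$\mathbb E_t\|f_{t+1}-f^\circ\|_K^2\le\|f_t-f^\circ\|_K^2-c\eta_tT^{-\delta}.$$
Hence $\mathbb E\sum_{t<t_1}\eta_t\le CT^\delta t_0^2$. By Markov's inequality, $\sum_{t<t_1}\eta_t\le T^{3\theta/4}$ with probability $1-o(1)$. Now
$$\langle f_{t+1},\varphi\rangle=(1-\eta_t\lambda_t)\langle f_t,\varphi\rangle-\eta_t\sigma\zeta_t\varphi(x_t).$$
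So on this event $|\langle f_t,\varphi\rangle|\preceq\sigma T^{3\theta/4}\le T^{-5\theta/4}$ for $t\le t_1$. Since $2\delta\le\theta/8$, this gives $\langle g_t,\varphi\rangle\le-m/2$ for $t\le t_1$. It remains to treat $t>t_1$ when $t_1\le T$.

*Step 2: the iterates stay in the range of (3.8).* Whenever $\|g_t\|_\infty+\epsilon_t\le r$, formula (3.1) reads
$$\bar\zeta_t=g_t+(2\tau-1)\epsilon_t+\omega v_t,\qquad v_t=(1-\tau)|g_t-\epsilon_t|^q+\tau|g_t+\epsilon_t|^q,\tag{3.11}$$
and
$$\min\{\tau,1-\tau\}\,(|g_t|+\epsilon_t)^q\le v_t\le(|g_t|+\epsilon_t)^q.\tag{3.12}$$

For $i\in I$ put $k_{t,i}=\eta_t(\sigma_i+\lambda_t)$, which is at most $1/2$ for $t\ge t_0$. Set $Z_{t,i}=0$ for $t\le t_1$, and for $t\ge t_1$ set
$$Z_{t+1,i}=(1-k_{t,i})Z_{t,i}-\eta_t\sigma_i\big(\zeta_t\varphi_i(x_t)-\langle\bar\zeta_t,\varphi_i\rangle\big).$$
The event $\{t\ge t_1\}$ belongs to $\mathcal F_{t-1}$. So Lemmas 3.4 and 3.1(b) show that, with probability $1-o(1)$,
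$$|Z_{t,i}|\preceq\sqrt{\sigma_i\vartheta}\qquad(i\in I,\ t\le T+1).\tag{3.13}$$
Let $X_{t,i}=Z_{t,i}-\langle g_t,\varphi_i\rangle$. At each $t\ge t_1$ where (3.11) holds,
$$X_{t+1,i}=(1-k_{t,i})X_{t,i}+\eta_t\lambda_t\langle f_\tau,\varphi_i\rangle+\eta_t\sigma_i\big\langle(2\tau-1)\epsilon_t+\omega v_t,\varphi_i\big\rangle .\tag{3.14}$$
Since $|\langle f^\circ,\varphi_i\rangle|\le C\sigma_i$, the last two terms have modulus at most $Ck_{t,i}(m+\vartheta+\|\omega\|_\infty)\preceq k_{t,i}T^{-\delta}$. Also $|X_{t_1,i}|\preceq T^{-\delta/2}$ by (3.2).

Suppose that (3.11) holds at all times in $[t_1,t)$. Each step of (3.14) is a convex combination, so $|\langle g_t,\varphi_i\rangle|\preceq T^{-\delta/2}$ for $i\in I$, uniformly in $t$. The remaining coordinates of $g_t$ have $L^2$ norm at most $T^{-2}\|g_t\|_K\le C/T$. Lemma 3.1 now gives $\|g_t\|_\infty\preceq T^{-\delta/2}$, so that $\|g_t\|_\infty+\vartheta\le r$.

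By induction, this bound holds for $t_1\le t\le T+1$, and (3.11) holds for $t_1\le t\le T$.

*Step 3: the hidden threshold.* Put
$$h=T^{-\theta/q},\qquad d\pi=\frac{|\omega|\,dx}{\|\omega\|_1},\qquad Y_t=\int(|g_t|+\epsilon_t)\,d\pi .$$
Call an interval of integers $W\subset[t_1,T]$ *long* if $\frac12\le\sigma\sum_W\eta_t\le2$ and $\sum_W\eta_t\lambda_t\le1$. We claim that, with probability $1-o(1)$, every long interval satisfies
$$\sigma\sum_{t\in W}\eta_tY_t\ge T^{-o(1)}h.\tag{3.15}$$

If $\theta=q\beta$, this follows from $Y_t\ge\epsilon_t\ge h/B$. Otherwise $2\theta/q+2\theta/\gamma=1$. Then (3.7) and $\gamma\le q$ give
$$Th^2\le T^{-\delta}/\sigma,\qquad h^{-2}\le T^{-\delta}/\sigma.\tag{3.16}$$

Let $g_t'=g_t-\eta_t\zeta_tK_{x_t}$ and $D_t=\mathcal N(g_t')-\mathbb E_t\mathcal N(g'_t)$. Since $|\mathcal N(g_t')-\mathcal N(g_t)|\le2\eta_t$, Hoeffding's lemma gives $\mathbb E_te^{-hD_t}\le e^{2h^2\eta_t^2}$. By Markov's inequality and a union bound, with probability at least $1-1/T$ every interval $W\subset[1,T]$ satisfies
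$$-\sum_WD_t\le2h\sum_W\eta_t^2+\frac{3\log T}h .$$
For a long interval the right side is $o(h/\sigma)$, by $\eta_t\le\vartheta$ and (3.16).

On such an interval, Step 2 gives
$$\mathcal N(g_{t+1})\le C,\qquad |\mathcal N(g_{t+1})-\mathcal N(g_t')|\le C\eta_t\lambda_t,\qquad \|\bar\zeta_t-g_t\|_1\le2Y_t .$$
The steps with $\eta_t<h^2$ contribute at most $Th^2$ to $\sum_W\eta_t$. Summing Lemma 3.5 over $W$ therefore yields
$$C\ge ch\Big(\frac1{2\sigma}-Th^2\Big)-T^{o(1)}\sum_W\eta_tY_t-o(h/\sigma).$$
By (3.16), $Th^2=o(1/\sigma)$ and $h/\sigma\to\infty$. This proves (3.15).

*Step 4: accumulation of the bias.* Consider (3.14) for the coordinate $\varphi$, and drop the index $i$. The choice of sign of $\varphi$, together with (3.9), (3.12) and Jensen's inequality, gives
$$X_{t+1}\ge(1-k_t)X_t+\eta_t\lambda_tm+c\|\omega\|_1\,\eta_t\sigma Y_t^q,\qquad X_{t_1}\ge m/2 .$$
In particular $X_t\ge0$. Also $1-k_t\ge e^{-2k_t}$.

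Fix $t\in(t_1,T+1]$. If $\sum_{j=t_1}^{t-1}k_j<1$, then $X_t\ge e^{-2}m/2$. Otherwise, let $W$ be the shortest interval ending at $t-1$ with $\sum_Wk_j\ge1$. Then $\sum_Wk_j\le2$, and
$$X_t\ge e^{-4}\Big(m\sum_W\eta_j\lambda_j+c\|\omega\|_1\,\sigma\sum_W\eta_jY_j^q\Big).$$
If $\sum_W\eta_j\lambda_j\ge1/2$, the right side is at least $cm$. If not, $W$ is long. Then (3.15), (3.9) and Jensen's inequality bound the right side below by $T^{-\delta-o(1)}h^q=T^{-\theta-\delta-o(1)}\ge m$.

So $X_t\ge cm$ in every case. By (3.13) and (3.7), $|Z_t|\preceq T^{-\theta-5\delta/2}$, which is $o(m)$. This proves (3.10). ∎

### 3.4 Proofs of the Main Results

**Proof of Theorem 2.4** Here $S\asymp T^{q/(\gamma+q)}$, so $S^{-\gamma/2}\asymp T^{-\alpha q/2}\le T^{-\theta}$. We use repeatedly that $\sum_{t\le T}\eta_tt^{-z}\preceq1+ST^{-z}$ for fixed $z>0$.

Let $f^\circ=f_\lambda$ with $\lambda=1/S$. By Lemma 3.1(c),
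$$\|f^\circ\|_K^2\le CS^{1-\gamma},\qquad \|f^\circ-f_\tau\|_\infty\preceq S^{-\gamma/2}.$$
Fix a small $\delta>0$ and put $t_0=\lceil T^\delta\rceil$. Summing Lemma 3.3 from the first $t$ with $\eta_t\lambda_t\le1/2$ gives
$$\frac1S\sum_{t=t_0}^T\eta_t\,\mathbb EJ_t\preceq S^{-\gamma}+T^{-\alpha}+T^{-2\beta}\preceq T^{-2\theta/q}.\tag{3.17}$$

Put $u_t=f_t-f^\circ$ and $e_t=\bar\zeta_t-wu_t$. Conditions (C2) and (C3) give $|\chi_x(u)-w(x)u|\le M\min\{|u|^q,|u|\}$. So (3.1) yields
$$|e_t|\le C\big(\|f^\circ-f_\tau\|_\infty+|2\tau-1|\epsilon_t+\epsilon_t^q+\ell(g_t)^{q/2}+\ell(g_t)\big).$$
Since $q\le2$, Jensen's inequality and (3.17) give
$$\frac1S\sum_{t=t_0}^T\eta_t\,\mathbb E\!\int|e_t|\,d\rho_{\mathcal X}^{(t)}\preceq T^{-\theta}+|2\tau-1|T^{-\beta}.\tag{3.18}$$

Let $n_t=\zeta_tK_{x_t}-\mathbb E_t(\zeta_tK_{x_t})$ and $\tilde e_t=\int e_t(x)K_x\,d\rho^{(t)}_{\mathcal X}$. Then (2.1) becomes
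$$u_{t+1}=(\mathrm{Id}-\eta_tP_t)u_t-\eta_t(n_t+\tilde e_t+\lambda_tf_t).$$
Consequently
$$\sum_{t=t_0}^T\eta_tu_t=V_{t_0}u_{t_0}-\sum_{j=t_0}^{T-1}\eta_jV_{j+1}(n_j+\tilde e_j+\lambda_jf_j).$$
We bound the expected $|\cdot|_A$ norms of the four parts by Lemma 3.2 and (3.4).

- The initial term is at most $C\sqrt S\,(t_0+S^{(1-\gamma)/2})$.
- The vectors $V_{j+1}n_j$ are martingale differences with $|V_{j+1}n_j|_A\preceq1$. Their contribution is $\preceq(\sum_j\eta_j^2)^{1/2}\le C\sqrt S$.
- We have $|V_{j+1}\tilde e_j|_A\preceq\int|e_j|\,d\rho_{\mathcal X}^{(j)}$, and these terms are summed in (3.18).
- The regularization contributes at most $C\sqrt S\sum_j\eta_j\lambda_j\,j\le C\sqrt S$.

Finally, $\sum_{t<t_0}\eta_t\|u_t\|_\infty\le Ct_0(t_0+S^{(1-\gamma)/2})$. Dividing by $S$ and using (3.4), we obtain
$$\mathbb E\|\bar f_T-f_\tau\|_\infty\preceq T^{2\delta}S^{-\gamma/2}+T^{-\theta}+|2\tau-1|T^{-\beta}.$$
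Since $\delta$ is arbitrarily small, the theorem follows. ∎

**Proof of Theorem 2.5** We superpose the distributions of Proposition 3.6, giving each its own range of residuals.

Let $\Gamma$ be a smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi^0(u)=\max\{-\tau,\min\{u,1-\tau\}\}$, which describes uniform noise on $[-\tau,1-\tau]$. Put $r_1=\min\{\tau,1-\tau\}/2$ and $T_0=1$.

At stage $k\ge1$, apply Proposition 3.6 with
$$a=1/k,\qquad B=k,\qquad \delta=\delta_k=\frac{\theta}{16k},\qquad r=r_k,\qquad f^\circ=\sum_{l<k}m_l\varphi^{(l)}.$$
Since $0<\sigma_i\to0$, condition (3.7) can be met for arbitrarily large $T$. Choose such a $T=T_k$, and denote the associated objects by $\sigma^{(k)},\varphi^{(k)},m_k,\omega_k$. Take $T_k$ so large that the failure probability is at most $1/k$ and
$$m_k\|\varphi^{(k)}\|_\infty\le2^{-k}T_{k-1}^{-2},\qquad m_k^2(\sigma^{(k)})^{-\gamma}\le2^{-k},\qquad \|\omega_k\|_\infty\le c_02^{-k},\qquad r_{k+1}:=T_k^{-2}\le r_k/4 .$$
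Here $c_0$ is a small constant. The second requirement can be met because $m^2\sigma^{-\gamma}\le T^{-2\delta}$.

Define $\rho$ by
$$f_\tau=\sum_{l\ge1}m_l\varphi^{(l)},\qquad \chi_x(u)=\chi^0(u)+\sum_{l\ge1}\omega_l(x)|u|^q\Big\{\Gamma\Big(\frac u{r_l}\Big)-\Gamma\Big(\frac u{2r_{l+1}}\Big)\Big\}.\tag{3.19}$$
The $l$-th term of the second sum vanishes unless $2r_{l+1}\le|u|\le2r_l$. Its derivative in $u$ has supremum and total variation at most $C\|\omega_l\|_\infty$. For small $c_0$, the noise therefore has a density on $[-\tau,1-\tau]$ with values in $[\frac12,\frac32]$ and uniformly bounded variation. This gives (C2), and (C3) with $w\equiv1$.

The series for $f_\tau$ converges uniformly, so $f_\tau$ is continuous and $|y|\le2$. We also have $\mathcal E(f)-\mathcal E(f_\tau)\le\frac34\|f-f_\tau\|_2^2$. Keeping the terms of $f_\tau$ with $\sigma^{(l)}\ge\lambda$ gives
$$\mathcal D(\lambda)\le\sum_lm_l^2\min\{1,\lambda/\sigma^{(l)}\}\le\lambda^\gamma\sum_lm_l^2(\sigma^{(l)})^{-\gamma}\le\lambda^\gamma .$$
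Hence $\rho\in\mathcal P$.

Define $\rho_k$ by keeping only $l\le k$ in both sums of (3.19) and deleting $\Gamma(u/(2r_{k+1}))$ from the $k$-th term. The same checks give $\rho_k\in\mathcal P$, and $\rho_k$ satisfies (3.8) with $r=r_k$.

The noise densities of $\rho$ and $\rho_k$ agree for $|u|>4T_k^{-2}$, and their quantile functions differ by at most $T_k^{-2}$. So $\rho$ and $\rho_k$ are within $CT_k^{-2}$ in total variation, and the laws of $T_k$ samples are within $C/T_k$. Under $\rho$, every $(1/k,k)$-admissible rule therefore satisfies
$$\Delta_{T_k}\ge T_k^{-\theta-4\delta_k}-T_k^{-2}$$
with probability at least $1-1/k-C/T_k$. Any $(a,B)$-admissible rule is $(1/k,k)$-admissible for large $k$, and $\delta_k\to0$. This proves (i).

Under the hypothesis of (ii), condition (3.7) can be met for every large $T$. Perform only the first stage, with the given $a,B$ and with $\min\{\delta/4,\,a\theta/16\}$ in place of $\delta_1$. Proposition 3.6 applied to $\rho_1$ proves (ii). ∎

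## 4 An Example

Consider the Gaussian kernel $K(x,x')=\exp\{-|x-x'|^2/(2v^2)\}$ and $\tau=1/2$, as in the simulations of [4]. We first check the hypothesis of Theorem 2.5(ii).

For $d=1$, the functions $e^{-x^2/(2v^2)}x^j/(v^j\sqrt{j!})$, $j\ge0$, form an orthonormal basis of $\mathcal H_K$ [16, Section 4.4]. On the closed span of those with $j\ge n-1$ we have $\|u\|_2^2\le C^n\|u\|_K^2/n!$. On the span of those with $j<n$ we have $\|u\|_2^2\ge C^{-n}\|u\|_K^2/n!$, because the coefficients of a polynomial of degree less than $n$ are at most $C^n$ times its $L^2[0,1]$ norm. The min–max principle gives
$$\log\sigma_n=-n\log n+O(n).$$
In dimension $d$ the spectrum contains a fixed multiple of this sequence. So the hypothesis holds for every $d$.

Table 1 compares the exponents when the thresholds may be chosen freely.

**Table 1** Exponents for the Gaussian kernel

| Method | Sampling | Exponent | Value at $\gamma=1$ |
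|---|---|---|---|
| Algorithm (2.1), bound stated in [4] | (2.2) | at most $\min\{\frac{\gamma}{5+5\gamma},\frac b4\}$ | at most $1/10$ |
| Online learning with convex losses [7, 8] | i.i.d. | $\frac{\gamma}{2+2\gamma}$ | $1/4$ |
| Algorithm (2.1), **exact** for $q=1$ | any $b>0$ | $\frac{\gamma}{2+2\gamma}$ | $1/4$ |
| Algorithm (2.1), **exact** for $q=2$ | any $b>0$ | $\frac{\gamma}{2+\gamma}$ | $1/3$ |
| Batch method, bounded outputs [2] | i.i.d. | $\frac{\gamma}{1+\gamma}$ | $1/2$ |

The simulations of [4] examine how the error depends on $b$ and $\beta$. By Theorems 2.4 and 2.5, the best exponent over $\mathcal P$ does not depend on $b$. It grows linearly in $\beta$ up to $\beta=\alpha/2$ and is constant afterwards. At the turning point,
$$\epsilon_t\asymp\sqrt{\eta_t}.$$
Thresholds up to this size cost nothing in the exponent, because the step size already imposes a threshold of the same order. Thresholds that are larger by a power of $t$ lower the exponent. For $\gamma=1$ and $q=2$, this gives $\eta_t\asymp t^{-1/3}$ and $\epsilon_t\asymp t^{-1/6}$.

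The noise in those simulations is exactly uniform. This corresponds to $\omega=0$ in (3.8), where the bias studied here is absent. The construction (3.19), in which $c_0$ may be as small as we please, shows that an arbitrarily small perturbation of the uniform density is enough to produce it.
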